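# Sharp Distribution-free Bounds for the Cost-minimizing Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scoring classifier is commonly made cost-sensitive by choosing the threshold with the smallest validation cost. We determine what the same validation set can guarantee about that threshold, with no assumption on the scores. For any cost budget that a constant rule cannot already guarantee, we find the exact worst-case probability of false certification at every sample size. Inverting it gives a confidence bound that is valid after adding $O(\log K)$ to the observed total cost $K$. No valid monotone bound lies below the inverted one, and the selection effect itself has order $\sqrt K$.

The two error rates behave differently. The Beta bounds stated for them in the THORS method have worst-case coverage tending to zero. The sharp critical value at level $\delta$ is $\rho\sqrt{2\log\log n}+\sqrt{1-\rho^2}\,z_{1-\delta}+o(1)$, where $\rho^2$ is the share of that error in the sum of the two misclassification costs.

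## 1 Introduction

When two kinds of error have different costs, the usual remedy is to move the decision threshold. Calibrated probabilities give the threshold by a formula (Elkan, 2001). For other scores, one tries every threshold on a validation set and keeps the cheapest (Sheng and Ling, 2006). The user then needs to know what the chosen threshold will cost on new data. Its validation cost is optimistic, because it was chosen to make that cost small.

Earlier guarantees fall into three groups. The first fixes the rank of the threshold in advance. The error rate then has an exact Beta law (Wilks, 1941), which underlies Neyman–Pearson umbrella algorithms (Tong et al., 2018; Wang et al., 2022). The THORS method of Tian and Zhang (2018) states the same laws for the cost-minimizing threshold and derives cost bounds from them. Its proof treats the selected ranks as constants.

The second group protects many candidates at once. It includes scenario optimization with discarded constraints (Calafiore, 2010; Campi and Garatti, 2011), multiple testing (Angelopoulos et al., 2021), bootstrap corrections (Rink and Brannath, 2022) and martingale bounds for selective errors (Rava and Gang, 2026). These methods do not identify the worst case for the selected cost. With $K$ observed errors, for example, scenario bounds add a term of order $\sqrt{K\log K}$.

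The third group studies particular distributions or related targets. Miller and Siegmund (1982) treat the best cut-point when the score carries no information. Álvarez-Esteban et al. (2016) use least favourable shifted uniform laws in asymptotic tests for the one-sided Kolmogorov distance. Frey (2010) studies tolerance sets whose ranks are chosen from the data. The last two are the closest precedents for our Theorem 1. For equal costs, our formulas reduce to the scan calculations of Slepian (1961) and Naus (1965).

To our knowledge, two questions remain open. First, what is the best distribution-free confidence bound for the cost of the selected threshold? Both the bound and its target are random, so inverting a test does not settle this. Second, what replaces the Beta laws for the individual error rates? We answer the first up to a logarithmic number of observations (Theorem 3) and the second by an exact worst-case limit law (Theorem 4). Tied and discrete scores are allowed throughout.

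Section 2 gives the exact law and the algorithm. Section 3 states the main properties, and Section 4 evaluates the formulas. Section 5 discusses what is left open. The proofs are in the Appendix.

## 2 The Certified Thresholding Algorithm

The scoring function is fitted on separate training data and treated as fixed. The validation scores and labels $(S_l,Y_l)$, $l=1,\dots,n$, are i.i.d. on $\mathbb R\times\{0,1\}$. Write $\pi_j=P(Y=j)$, and let $n_j$ be the number of observations in class $j$. A threshold $c\in[-\infty,\infty]$ predicts class 1 when $S>c$.

### 2.1 Cost Matrix

A false negative costs 1, a false positive costs $\beta\in(0,1]$, and correct predictions cost nothing. The expected cost is
$$L(c)=u(c)+\beta v(c),\qquad u(c)=P(Y=1,S\le c),\quad v(c)=P(Y=0,S>c).$$
Let $e_1(c)$ and $e_0(c)$ count the false negatives and false positives in the validation set, and put $N(c)=e_1(c)+\beta e_0(c)$. We consider any measurable rule $\hat c$ with
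$$K:=N(\hat c)\le\min_cN(c)+1.\tag{1}$$
This includes every exact minimizer. For continuous scores it also includes THORS, which omits $c=-\infty$.

Put $\theta=\beta/(1+\beta)$. One of the two constant rules always costs at most $\theta$, so we consider budgets $p\in(0,\theta]$.

### 2.2 A Maximum of Order Statistics

Let $\xi_{(1)}<\dots<\xi_{(n)}$ be uniform order statistics, with $\xi_{(0)}=0$ and $\xi_{(n+1)}=1$. Let $R\subset\{0,\dots,n\}^2$ be a nonempty set of acceptable error counts, closed under decreasing either coordinate. Define
$$G_R=\max_{(i,j)\in R}\big\{\xi_{(i+1)}+\beta(1-\xi_{(n-j)})\big\}.\tag{2}$$
Write $G_k$ when $R=\{(i,j):i+\beta j\le k\}$. Put $Q(p,k)=P(G_k\ge p)$, and set $Q(p,k)=0$ for $k<0$.

The *flat distribution* $P_p$ is the following mixture. With probability $p/\theta$, the score is uniform on $(0,1)$ and the label is an independent Bernoulli$(\theta)$ variable. Otherwise the score is uniform on $(-1,0)$ and the label is 0. Every threshold in $[0,1]$ costs exactly $p$, and none costs less.

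**Theorem 1.** *For every $n$, every $p\in(0,\theta]$ and every distribution,*
$$P\big(\exists c:\ L(c)\ge p,\ (e_1(c),e_0(c))\in R\big)\le P(G_R\ge p),$$
*with equality under $P_p$. In particular, $P(L(\hat c)\ge p,\ K\le k)\le Q(p,k)$, and every exact minimizer attains this bound under $P_p$.*

For $\delta\in(0,1)$ define
$$U_\delta(k)=\inf\{p\in(0,\theta]:Q(p,k)\le\delta\},\qquad\inf\emptyset=\infty.$$

**Algorithm 1** (certified thresholding).
*Input:* the validation set, $\beta$, $\delta$, and a budget $p\le\theta$ fixed in advance.

1. Sort the scores. Compute $N(c)$ at $-\infty$ and at each distinct score.
2. Choose a minimizer $\hat c$ and set $K=N(\hat c)$.
3. Certify that $L(\hat c)<p$ if $Q(p,K)\le\delta$.
4. Return $\hat c$, the decision, and $U_\delta(K)$.

By Theorem 1, Step 3 makes a false statement with probability at most $\delta$. It is the most permissive test of the form $K\le k$ with this property.

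## 3 Properties

### 3.1 Size of the Correction

Let $\chi$, $V$ and $Z$ be independent. Here $\chi^2$ is chi-squared with three degrees of freedom, $V$ is uniform on $[\beta,1]$, and $Z$ is standard normal. Define
$$\zeta_p=\frac{\chi V}{\sqrt{1+\beta}}+\sqrt{\theta-p}\;Z,\qquad 0\le p\le\theta.$$

**Theorem 2.** *There is a constant $C$, depending only on $\beta$, such that whenever $p\le\theta$ and $\mu=np\ge2$,*
$$\sup_x\big|Q(p,\mu-x\sqrt\mu)-P(\zeta_p\ge x)\big|\le C\,\frac{\log\mu}{\sqrt\mu}.$$

The first term of $\zeta_p$ is positive and carries the selection bias. Its mean is $\sqrt{2(1+\beta)/\pi}$.

### 3.2 Upper Bound for the Cost

Theorem 1 does not itself justify reporting $U_\delta(K)$ as a confidence bound. Thresholds with many different true costs compete, and any of them can cause a failure. The next theorem shows that flat distributions nevertheless remain almost exactly least favourable.

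**Theorem 3.** *Let $\hat c$ satisfy (1).*

*(a) For every distribution with $\mu=n\inf_cL(c)\ge2$,*
$$P\big(L(\hat c)>U_\delta(K)\big)\le\delta+C\,\frac{\log\mu}{\sqrt\mu},$$
*where $C$ depends only on $\beta$.*

*(b) There is a constant $C'$, depending only on $\beta$ and $\delta$, such that for every $n$ and every distribution,*
$$P\Big(L(\hat c)>U_\delta\big(K+C'\log(K+2)\big)\Big)\le\delta.$$

*(c) Let $\hat c$ be an exact minimizer. If a nondecreasing function $U$ satisfies $P(L(\hat c)>U(K))\le\delta$ for every distribution, then $U(k)\ge\min\{U_\delta(k),\theta\}$ for all $k\ge0$.*

The proof uses the ROC curve. Its competitive part stays within about $\sqrt\mu$ observations of a line of constant cost, but it may be very irregular. Projecting it onto that line would lose about $\mu^{1/4}$ observations. We instead change time along the curve and resample a single Gaussian variable, which loses only $O(\log\mu)$.

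### 3.3 The Two Error Rates

The false positive and false negative rates of $\hat c$ are $\alpha_0=v(\hat c)/\pi_0$ and $\alpha_1=u(\hat c)/\pi_1$. Standardize their optimism by
$$T_j=\frac{n_j\alpha_j-e_j(\hat c)}{\sqrt{n_j\alpha_j}},$$
with $T_j=0$ if the denominator vanishes. Let $\Phi$ be the standard normal distribution function, with quantiles $z_q$.

**Theorem 4.** *Fix $\beta$ and $\pi_0\in(0,1)$, and let $\hat c$ satisfy (1). Put*
$$\rho_0^2=\frac{\beta}{1+\beta},\qquad\rho_1^2=\frac1{1+\beta}.$$
*For $j=0,1$ and every real $t$,*
$$\lim_{n\to\infty}\ \sup\ P\Big(T_j>\rho_j\sqrt{2\log\log n}+t\Big)=1-\Phi\bigg(\frac{t}{\sqrt{1-\rho_j^2}}\bigg).$$
*The supremum is over all class-conditional score distributions. The limit is the same if they are required to have densities.*

Theorem 2 of Tian and Zhang (2018) bounds $\alpha_j$ by a Beta$(e_j+1,n_j-e_j)$ variable. At any fixed level, this gives $n_j\alpha_j\le e_j+O(\sqrt{e_j+1})$. In the examples used to prove Theorem 4, $e_j\to\infty$ and $T_j\to\infty$ in probability. The worst-case coverage of that bound therefore tends to zero.

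A band covering all thresholds needs the critical value $\sqrt{2\log\log n}+o(1)$ (Eicker, 1979; Jaeschke, 1979). Cost minimization incurs the fraction $\rho_j$ of this penalty, and the more expensive error receives the larger fraction. The remaining fluctuation is Gaussian, whereas the maximum over all thresholds has a Gumbel limit.

### 3.4 Time Complexity

Selecting $\hat c$ takes $O(n\log n)$ operations. The function $Q$ does not depend on the data and can be tabulated. Let $w_k(a,b)$ count the lattice paths from $(0,b)$ to $(a,0)$, with steps $(1,0)$ and $(0,-1)$, that avoid $\{(i,j):i+\beta j\le k\}$.

**Theorem 5.** *For $0<p\le\theta$,*
$$Q(p,k)=1-\sum_{a+b\le n}\binom n{a+b}p^a\Big(\frac p\beta\Big)^b\Big(1-\frac p\theta\Big)^{n-a-b}w_k(a,b).\tag{3}$$
*This takes $O(n^3)$ arithmetic operations to evaluate. If $\beta=1$ and $k\ge0$ is an integer, then $w_k(a,b)=\binom{a+b}a-\binom{a+b}k$ when $a,b>k$, and it is zero otherwise.*

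### 3.5 Other Tuning Paths

Weighting and resampling methods refit the classifier as a parameter varies, so their decision regions need not be nested. For the misclassification rate, an exact bound still holds.

**Theorem 6.** *Let $E_1,\dots,E_m$ be the error events of classifiers fixed before validation, with any number of classes. Suppose that $\sum_{i<m}P(E_i\setminus E_{i+1})\le\tau$ and $p+\tau\le1$. The probability that some classifier with $P(E_i)\ge p$ makes at most $k$ validation errors is at most*
$$P\Big(\min_{0\le x\le\tau}\#\{1\le l\le n:x<\xi_{(l)}\le x+p\}\le k\Big).$$
*No smaller bound depending only on $n,p,\tau,k$ is valid.*

Thus a sliding window is the worst path of a given length. This is a finite-sample counterpart of the extremal role of great circles in Naiman (1986). The proof uses the classical upper orthant order; Samorodnitsky and Taqqu (1993) give related comparisons.

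## 4 Case Studies

The numbers below are evaluations of the formulas. No data experiments are involved.

### 4.1 Rare Errors with Equal Costs

Take $\beta=1$ and let $n\to\infty$ with $np\to\mu$. Let $f_k$ and $F_k$ be the Poisson$(\mu)$ mass and distribution functions. Then (3) becomes
$$Q=1-(1-F_k)^2+f_k\big\{(\mu-k-1)(1-F_k)+\mu f_k\big\}.$$
The table gives the smallest certifiable value of $np$ at $\delta=0.05$.

| Errors allowed, $k$ | 0 | 1 | 5 | 10 |
|---|---|---|---|---|
| Threshold fixed in advance | 3.00 | 4.74 | 10.51 | 16.96 |
| Threshold selected on the same data | 4.74 | 6.90 | 13.64 | 20.88 |
| Worst-case failure probability if selection is ignored | 0.20 | 0.21 | 0.23 | 0.24 |

For example, certifying an error rate below 1% while allowing ten validation errors requires about 2,090 observations. Ignoring selection would suggest about 1,700.

As $k$ grows, the tail becomes Slepian's function $1-\Phi(x)^2+\Phi'(x)\{x\Phi(x)+\Phi'(x)\}$. The usual critical value 1.645 then fails with probability 0.27, and the correct value is 2.55.

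### 4.2 Unequal Costs

Tian and Zhang (2018) use three cost ratios. The corresponding asymptotic constants are as follows.

| $\beta$ | $E\zeta_p$ | $\rho_1$ (false negatives) | $\rho_0$ (false positives) |
|---|---|---|---|
| 1/500 | 0.799 | 0.999 | 0.045 |
| 1/10 | 0.837 | 0.953 | 0.302 |
| 1/5 | 0.874 | 0.913 | 0.408 |

With strongly unequal costs, the expensive error rate needs almost the full correction of a simultaneous band.

## 5 Discussion

A validation set can both choose a cost-sensitive threshold and certify it. For the total cost, the Beta variable is replaced by the maximum (2), and the correction stays bounded on the $\sqrt K$ scale. For each error rate separately, no bounded standardized correction suffices.

The results have three limitations. First, the constant in Theorem 3(b) comes from a strong approximation and has not been computed, and we do not know whether its logarithm can be removed. The budget test in Algorithm 1 involves no such constant. Second, the limit in Theorem 4 is approached slowly, so it is not a numerical recipe for small samples. Third, the bounds are sharp in the worst case and can be conservative when the optimal threshold is well separated.

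One further direction is to find the exact law when several thresholds are optimized jointly. Another is to allow costs that vary between observations.

## Appendix: Proofs

Constants $C$ depend only on $\beta$ and may change between occurrences.

Attach an independent uniform variable $\omega$ to each observation, and set
$$\xi=\begin{cases}u(S-)+\omega\{u(S)-u(S-)\},&Y=1,\\ 1-v(S)-\omega\{v(S-)-v(S)\},&Y=0.\end{cases}$$
This randomized probability transform makes $\xi_1,\dots,\xi_n$ independent and uniform. Put
$$A(x)=\#\{l:n\xi_l\le x\},\qquad B(y)=\#\{l:n(1-\xi_l)<y\}.$$
Almost surely, $e_1(c)=A(nu(c))$ and $e_0(c)=B(nv(c))$ for all $c$.

For a point $\gamma=(x,y)$, write
$$\Lambda(\gamma)=x+\beta y,\qquad N(\gamma)=A(x)+\beta B(y).$$
Let $\Gamma$ be the closure of $\{(nu(c),nv(c))\}$, and let $\hat\gamma=(\hat x,\hat y)$ correspond to $\hat c$. The set $\Gamma$ is *monotone*: along it, $x$ is nondecreasing and $y$ is nonincreasing. Taking the closure adds only countably many points, near each of which $N$ is almost surely constant. Hence $K\le\min_\Gamma N+1$ almost surely.

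We use the following published results.

**(MZ)** (Mason and van Zwet, 1987.) The uniform sample can be coupled with a standard Brownian motion $W$ on $[0,n]$ as follows. Put $W_1(x)=W(x)$ and $W_0(y)=W(n)-W(n-y)$. There are universal constants $c_1,c_2,c_3>0$ such that, for $1\le d\le n$ and $t>0$,
$$P\Big(\sup_{x\le d}\Big|A(x)-x-W_1(x)+\frac xnW(n)\Big|>c_1\log d+t\Big)\le c_2e^{-c_3t}.$$
The same inequality holds with $(B,W_0)$ in place of $(A,W_1)$.

**(DE)** (Darling and Erdős, 1956.) If $X$ is a standard Brownian motion and $\log(s_2/s_1)\asymp\log n$, then
$$\sup_{s_1\le s\le s_2}X(s)/\sqrt s=\sqrt{2\log\log n}+o_P(1).$$

### Proof of Theorem 1

If $(e_1(c),e_0(c))=(i,j)$, then $u(c)\le\xi_{(i+1)}$ and $v(c)\le1-\xi_{(n-j)}$. So $L(c)\le G_R$ whenever the counts lie in $R$. This proves the inequality.

Under $P_p$, we have $u(c)=pc$ and $v(c)=p(1-c)/\beta$ on $[0,1]$. Suppose that $G_R>p$, and let $(i,j)$ attain the maximum in (2). Choose
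$$c=\max\{0,\ 1-\beta(1-\xi_{(n-j)})/p\}.$$
Then $u(c)<\xi_{(i+1)}$ and $v(c)\le1-\xi_{(n-j)}$. The counts at $c$ are therefore at most $(i,j)$ and lie in $R$, while $L(c)=p$.

Each term of (2) either has a continuous law or is a constant greater than $\theta$. Thus $P(G_R=p)=0$, and equality follows. The last assertion holds because every threshold costs at least $p$ under $P_p$. ∎

### Proof of Theorem 2

Put $\Psi_\mu(t)=P(\sqrt\mu\,\zeta_{\mu/n}\ge t)$ and $\varepsilon_\mu=(\log\mu)/\sqrt\mu$. We need two lemmas.

**Lemma 1.** *If $0<\mu\le\lambda\le n\theta$, then*
$$|\Psi_\mu(t)-\Psi_\lambda(t')|\le C\Big(\frac{|t-t'|}{\sqrt\mu}+\frac{\lambda-\mu}\mu\Big).$$

*Proof.* The variable $H=\chi V/\sqrt{1+\beta}$ is a scale mixture of $\chi$, with scales in a compact subset of $(0,\infty)$. Its density $h$ is continuously differentiable on $\mathbb R$, and $h$, $h'$ and $xh(x)$ are bounded.

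The function $F(x,s)=P(H+\sqrt sZ\ge x)$ satisfies $\partial_sF=\frac12\partial_x^2F$. Hence $\partial_xF$, $x\partial_xF$ and $\partial_sF$ are bounded for $0\le s\le1$. Now differentiate $\Psi_\mu(t)=F(t/\sqrt\mu,\theta-\mu/n)$ and use $1/n\le1/\mu$. ∎

**Lemma 2.** *Let $\mu\ge2$ and $0\le w\le\kappa\sqrt{\mu\log\mu}$, where $\kappa$ depends only on $\beta$. Let $\Gamma'$ be a continuous monotone curve from $(0,\bar y)$ to $(\bar x,0)$, with $\bar x+\bar y\le n$, on which $\mu\le\Lambda\le\mu+w$. Then $D=\sup_{\Gamma'}(\Lambda-N)$ satisfies*
$$\sup_t|P(D\ge t)-\Psi_\mu(t)|\le C\varepsilon_\mu.$$

*Proof.* Put $m=\bar x+\bar y$, $\lambda=\theta m$ and $T=\bar x+\beta^2\bar y$. Both $\lambda$ and $T/(1+\beta)$ are convex combinations of $\bar x$ and $\beta\bar y$, so they lie in $[\mu,\mu+w]$. Also $\lambda\le n\theta$.

Call an error *negligible* if it is at most $C\log\mu$, uniformly on $\Gamma'$, with probability at least $1-C/\mu$. By (MZ), up to a negligible error,
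$$N-\Lambda=W_1(x)+\beta W_0(y)-\Lambda W(n)/n.$$
Replacing the last $\Lambda$ by $\lambda$ costs at most $w|W(n)|/n$, which is negligible.

Parametrize $\Gamma'$ by $\tau=x+\beta^2(\bar y-y)\in[0,T]$, and set
$$X(\tau)=W_1(x)-\beta\{W_0(\bar y)-W_0(y)\},\qquad M=W_1(\bar x)+W_0(\bar y).$$
Since $m\le n$, the relevant parts of $W_1$ and $W_0$ are independent. Thus $X$ is a standard Brownian motion, whatever the shape of $\Gamma'$. Because $M-X(T)=(1+\beta)W_0(\bar y)$, we obtain, up to a negligible error,
$$N-\Lambda=X(\tau)-\theta X(T)+\theta\{M-mW(n)/n\}.\tag{A.1}$$

The shape of the curve now enters only through
$$d(\tau)=\operatorname{Cov}(X(\tau),M)=\Lambda-\beta\bar y,\qquad|d(\tau)|\le w.$$
Let $M'$ be an independent copy of $M$, and define
$$X'(\tau)=X(\tau)+d(\tau)(M'-M)/m.$$
Since $\operatorname{Var}M=m$, the process $X-dM/m$ is independent of $M$. The increment $W(n)-M$ is independent of both. Therefore $X'$ is a standard Brownian motion independent of $(M,W(n))$. Moreover $|X'-X|\le w|M'-M|/m$, which is negligible. We may therefore use $X'$ in (A.1). The last term of (A.1) is then independent of the rest, and is normal with variance $\lambda(\theta-\lambda/n)$.

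It remains to identify the maximum. For Brownian motion on $[0,1]$, let $r_1$ be the maximum and $r_2$ the maximum minus the final value. By reflection, their joint density on the positive quadrant is $2(r_1+r_2)\Phi'(r_1+r_2)$. So $r_1+r_2$ has the law of $\chi$, and $r_1/(r_1+r_2)$ is independent of it and uniform. The maximum minus $\theta$ times the final value is $(1-\theta)r_1+\theta r_2$. This has the law of $\chi V/(1+\beta)$.

Apply this to $-X'$. Up to a negligible error,
$$D=\sqrt{T/(1+\beta)}\,H+\sqrt{\lambda(\theta-\lambda/n)}\,Z.$$
Replacing $\sqrt{T/(1+\beta)}$ by $\sqrt\lambda$ costs at most $wH/\sqrt\mu$, which is again negligible. Thus $D$ differs negligibly from a variable with the law of $\sqrt\lambda\,\zeta_{\lambda/n}$. Lemma 1 finishes the proof. ∎

By Theorem 1, $Q(p,k)=P_p(\min_cN(c)\le k)$. Under $P_p$, this minimum is attained on the segment from $(0,\mu/\beta)$ to $(\mu,0)$. Lemma 2 with $w=0$ now gives Theorem 2. ∎

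### Proof of Theorem 3

Chernoff's bound gives $P(n\xi_{(i+1)}>i+t)\le\exp\{-t^2/(2(i+t))\}$, and likewise at the other end of the sample. A union bound yields
$$P(nG_k>k+2t)\le2(1+k/\beta)\exp\Big\{-\frac{t^2}{2(k/\beta+t)}\Big\}.\tag{A.2}$$

Put $\mu=n\inf_cL(c)$, and choose $\gamma^\circ\in\Gamma$ with $\Lambda(\gamma^\circ)=\mu$. Then $K\le N(\gamma^\circ)+1$, where $N(\gamma^\circ)$ is a sum of independent $[0,1]$ variables with total mean $\mu$. Also $\Lambda(\hat\gamma)\le nG_K$, and $G_k$ increases with $k$. For $\mu\ge2$, Bernstein's inequality and (A.2) therefore give
$$P(\Lambda(\hat\gamma)>\mu+w)\le C/\mu,\qquad w=\kappa\sqrt{\mu\log\mu},\tag{A.3}$$
for a suitable $\kappa=\kappa(\beta)$.

Set $\bar x=\min\{n\pi_1,\mu+w\}$ and $\bar y=\min\{n\pi_0,(\mu+w)/\beta\}$. Then $\bar x+\bar y\le n$. Comparison with the constant rules shows that $\bar x,\beta\bar y\ge\mu$. Add $(0,\bar y)$ and $(\bar x,0)$ to the set $\Gamma\cap\{\Lambda\le\mu+w\}$, and fill its gaps with line segments. The resulting curve satisfies the assumptions of Lemma 2. Let $D$ be its supremum.

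Suppose that $\Lambda(\hat\gamma)\le\mu+w$ and $L(\hat c)>U_\delta(K+s)$, for a fixed $s\ge0$. Put $\hat\lambda=\min\{\Lambda(\hat\gamma),n\theta\}$. Then
$$\hat\lambda\in[\mu,\mu+w],\qquad Q(\hat\lambda/n,K+s)\le\delta,\qquad\hat\lambda-K\le D.$$
Theorem 2 and Lemma 1 are deterministic inequalities, so they apply at these random arguments. They give $\Psi_\mu(D-s)\le\delta+C\varepsilon_\mu$.

If $\delta+C\varepsilon_\mu\ge1$, part (a) is trivial. Otherwise define $t_*$ by $\Psi_\mu(t_*)=\delta+C\varepsilon_\mu$. The event above implies $D\ge t_*+s$. By Lemma 2 and (A.3),
$$P\big(L(\hat c)>U_\delta(K+s)\big)\le\Psi_\mu(t_*+s)+C\varepsilon_\mu.\tag{A.4}$$

*(a)* Take $s=0$ in (A.4).

*(b)* The density of $\zeta_p$ is jointly continuous and positive on the compact set
$$\{(p,x):0\le p\le\theta,\ \ \delta/2\le P(\zeta_p\ge x)\le(1+\delta)/2\}.$$
Let $c_*>0$ be its minimum there. For $\mu\ge\mu_0(\beta,\delta)$, the right side of (A.4) is at most
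$$\max\{\delta/2,\ \delta-c_*s/\sqrt\mu\}+C\varepsilon_\mu.$$
Outside the event in (A.3), $K\ge\mu-D$. Lemma 2 and Markov's inequality then give $P(K<\sqrt\mu)\le C\varepsilon_\mu$.

Take $s=(C'/2)\log\mu$. Since $U_\delta$ is nondecreasing, the failure probability in (b) is at most
$$\max\{\delta/2,\ \delta-c_*C'\varepsilon_\mu/2\}+C\varepsilon_\mu.$$
This is at most $\delta$ once $\mu_0$ and $C'$ are large enough.

Now let $\mu<\mu_0$. By Markov's inequality, $K\le1+2\mu_0/\delta$ with probability at least $1-\delta/2$. By (A.2), there is $\lambda_0=\lambda_0(\beta,\delta)$ with $P(nL(\hat c)>\lambda_0)\le\delta$. Markov's inequality under $P_p$ also gives $Q(p,k)\ge1-np/k$. Hence $nU_\delta(k)\ge\lambda_0$ whenever $k>\lambda_0/(1-\delta)$. It suffices to take $C'\log2>\lambda_0/(1-\delta)$.

*(c)* Suppose not, and choose $p>0$ with $U(k)<p<\min\{U_\delta(k),\theta\}$. Under $P_p$, the bound fails whenever $K\le k$. That event has probability $Q(p,k)>\delta$, a contradiction. ∎

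### Proof of Theorem 4

We treat $j=0$ by an argument valid for every $\beta>0$ and every constant tolerance in (1). Exchanging the classes and dividing the costs by $\beta$ then gives $j=1$.

Put
$$\ell=\log n,\quad a_n=\sqrt{2\log\ell},\quad I=[\ell^{24},n/\ell],\quad\sigma^2=\beta^2+\beta,\quad\rho=\beta/\sigma,\quad\rho'=\sqrt\beta/\sigma.$$
Thus $\rho=\rho_0$ and $\rho^2+\rho'^2=1$. All estimates below are uniform over the score distributions. We discard events of probability $o(1)$ as they arise.

**Step 1: the extreme scales do not matter.** Let $T(y)=(y-B(y))/\sqrt y$ and $r=n_0/(n\pi_0)=1+O_P(n^{-1/2})$. Then
$$T_0=r^{-1/2}\{T(\hat y)+(r-1)\sqrt{\hat y}\}.$$
The process $B(y)/y$ is a reverse martingale. Doob's inequality and Chernoff's bound show that $T$ exceeds $z>0$ somewhere in a given dyadic interval with probability at most $e^{-z^2/4}$.

The set $[1,n]\setminus I$ is covered by $O(\log\ell)$ dyadic intervals, and $T(y)\le1$ for $y\le1$. So on $\{\hat y\notin I\}$ we have $T_0\le O_P(\sqrt{\log\log\ell})=o_P(a_n)$. This event contributes nothing to the limit. In Steps 2–4 we work on $\{\hat y\in I\}$.

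**Step 2: competitive thresholds lie near a line.** By Bernstein's inequality and a union bound, every increment of $A$ or $B$ over a length $d$ differs from $d$ by at most $C(\sqrt{d\ell}+\ell)$. For two points of $\Gamma$, we have $|\Delta x|\le|\Delta\Lambda|+\beta|\Delta y|$. Combining these facts with (1) gives
$$\Lambda(\hat\gamma)-\Lambda(\gamma')\le C_1\big(\sqrt{|\hat y-y'|\,\ell}+\ell\big)\quad\text{for all }\gamma'\in\Gamma.\tag{A.5}$$

Let $\Gamma_I=\{\gamma\in\Gamma:y\in I\}$, which we may assume nonempty. Let $\mathcal R$ consist of the points of $\Gamma_I$ that satisfy (A.5), in place of $\hat\gamma$, against every $\gamma'\in\Gamma_I$. This set is deterministic and compact. It contains the minimizers of $\Lambda$ on $\Gamma_I$, and it contains $\hat\gamma$.

Choose $\gamma_*=(x_*,y_*)\in\mathcal R$ with the smallest second coordinate, and write $s=y-y_*$. Every $\gamma\in\mathcal R$ satisfies
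$$s\ge0,\qquad|x-(x_*-\beta s)|=|\Lambda(\gamma)-\Lambda(\gamma_*)|\le C_1(\sqrt{s\ell}+\ell).\tag{A.6}$$

The restrictions of $W_1$ to $[0,n\pi_1]$ and of $W_0$ to $[0,n\pi_0]$ are independent. Extend these restrictions independently to the real line. Define the independent standard Brownian motions
$$b_0(s)=W_0(y_*+s)-W_0(y_*),\qquad b_1(s)=\{W_1(x_*)-W_1(x_*-\beta s)\}/\sqrt\beta.$$
Rotate them to
$$X=\rho'b_1-\rho b_0,\qquad X'=-\rho'b_0-\rho b_1.$$
Then $X$, $X'$ and $W_0(y_*)$ are independent, and $-b_0=\rho X+\rho'X'$.

All Brownian increments of length $d$ within $[-Cn,Cn]$ are at most $C\sqrt{(d+1)\ell}$ in absolute value. Combine this with (MZ) for $d=n$. Uniformly over the points of $\Gamma_I$ satisfying (A.6),
$$N(\gamma)-N(\gamma_*)=\Lambda(\gamma)-\Lambda(\gamma_*)-\sigma X(s)+O(y^{1/4}\ell).\tag{A.7}$$
The main error comes from replacing $W_1(x)$ by $W_1(x_*-\beta s)$. The term involving $W(n)$ is $O(\ell)$.

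Since $\ell^{24}\le\hat y\le n/\ell$, Step 1 and (MZ) also give
$$T_0=\frac{-W_0(y_*)+\rho X(\hat s)+\rho'X'(\hat s)}{\sqrt{\hat y}}+o_P(1).\tag{A.8}$$

**Step 3: the selected location is determined by $X$.** Let $\tilde\gamma$ maximize $F(\gamma)=\sigma X(s)-\Lambda(\gamma)$ on $\mathcal R$, choosing it measurably from $X$. By (1) and (A.7),
$$F(\hat\gamma)\ge F(\tilde\gamma)-C\max(\hat y,\tilde y)^{1/4}\ell.\tag{A.9}$$

Partition the $y$-axis into cells $J_i=[y_i,y_{i+1})$, where $y_i=y_*(1+1/\ell)^i$. Only $O(\ell^2)$ cells meet $I$. Consider two cells $J_i$ and $J_{i'}$ containing points of $\mathcal R$, with $i'\ge i+2$.

The difference between their suprema of $F$ equals $\sigma$ times the increment of $X$ across $J_{i'-1}$, plus a variable independent of that increment. The increment has variance of order $y_{i'}/\ell$. So the difference lies within $Cy_{i'}^{1/4}\ell$ of zero with probability at most
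$$Cy_{i'}^{-1/4}\ell^{3/2}\le C\ell^{-9/2}.$$
There are $O(\ell^4)$ pairs. By (A.9), $\hat y$ and $\tilde y$ therefore lie in the same or adjacent cells with probability $1-o(1)$.

Simultaneously for all $i$, the oscillations of $X$ and $X'$ across $J_i\cup J_{i+1}$ are at most $C\sqrt{y_i(\log\ell)/\ell}$. Also $\hat y/\tilde y=1+O(1/\ell)$, and each numerator term in (A.8) is $O(\sqrt{\hat y\ell})$. We may thus replace $\hat\gamma$ by $\tilde\gamma$ in each term of (A.8). With $\varphi=\tilde s/\tilde y\in[0,1]$, this gives
$$T_0=\rho\frac{X(\tilde s)}{\sqrt{\tilde y}}+\sqrt{1-\rho^2\varphi}\;Z+o_P(1),\tag{A.10}$$
where
$$Z=\frac{-W_0(y_*)+\rho'X'(\tilde s)}{\sqrt{y_*+\rho'^2\tilde s}}.$$
Because $\tilde s$ is a function of $X$, the variable $Z$ is standard normal and independent of $X$.

**Step 4: the upper bound.** Apply (DE) on $[1,n]$, and use $\sup_{s\le1}|X(s)|=O_P(1)$. This gives $X(\tilde s)/\sqrt{\tilde y}\le a_n\sqrt\varphi+o_P(1)$. For every $\eta>0$, (A.10) yields
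$$P(T_0>\rho a_n+t)\le\sup_{0\le\varphi\le1}\bigg[1-\Phi\bigg(\frac{t-\eta+\rho a_n(1-\sqrt\varphi)}{\sqrt{1-\rho^2\varphi}}\bigg)\bigg]+o(1).$$
As $a_n\to\infty$, values of $\varphi$ bounded away from 1 contribute nothing. The right side tends to $1-\Phi((t-\eta)/\rho')$. Now let $\eta\downarrow0$.

**Step 5: the lower bound.** Fix $\eta>0$ and put
$$z=a_n-\eta,\quad s_1=n^{1/4},\quad s_2=n^{1/2},\quad g(s)=\beta s-\sigma z\sqrt s.$$
For large $n$, the function $g$ is positive and increasing on $[s_1,\infty)$. Set $x_*=g(s_2)$ and $y_*=\ell^{24}$. Let $\Gamma$ consist of three pieces:

1. The polygon through $(n\pi_1,0)$, $(n\pi_1,y_*)$, $(x_*,y_*)$, $(x_*,y_*+s_1)$ and $(x_*-g(s_1),y_*+s_1)$.
2. The arc $(x_*-g(s),y_*+s)$ for $s_1\le s\le s_2$.
3. The segment from $(0,y_*+s_2)$ to $(0,n\pi_0)$.

This monotone curve arises from scores with densities. Indeed, when it is parametrized by $c=(x+n\pi_0-y)/n$, both $u$ and $v$ are Lipschitz.

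The point $(x_*,y_*)$ minimizes $\Lambda$ and can serve as $\gamma_*$ in Step 2. Whenever $s\ge s_1$,
$$\Lambda(\gamma)-\Lambda(\gamma_*)\ge\sigma z\sqrt s,\tag{A.11}$$
with equality on the arc. In particular, the arc satisfies (A.6).

By (DE), with probability tending to one some $s\in[s_1,s_2]$ has $X(s)\ge(z+\eta/2)\sqrt s$. Then (A.7) and (1) imply $N(\hat\gamma)<N(\gamma_*)$. This rules out $0\le\hat s<s_1$, since such points dominate $\gamma_*$ in both coordinates. Inequality (A.5) with $\gamma'=\gamma_*$ rules out $\hat y\notin I$.

Thus $\hat s\ge s_1$, and (A.7) with (A.11) gives $X(\hat s)/\sqrt{\hat s}\ge z-o(1)$. Since $a_ny_*/s_1\to0$, Step 3 gives $\varphi\to1$ and $X(\tilde s)/\sqrt{\tilde y}\ge z-o_P(1)$. By (A.10),
$$T_0\ge\rho(a_n-\eta)+\rho'Z-o_P(1).$$
The lower limit of $P(T_0>\rho a_n+t)$ is therefore at least $1-\Phi((t+\rho\eta)/\rho')$. Let $\eta\downarrow0$. ∎

### Proof of Theorem 5

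Under $P_p$, the number of scores in $(0,1)$ is Binomial$(n,p/\theta)$. Given that number, their labels in score order are independent Bernoulli$(\theta)$ variables.

Suppose there are $a$ ones and $b$ zeros. As $c$ moves from 0 to 1, the pair $(e_1,e_0)$ follows a lattice path from $(0,b)$ to $(a,0)$. The minimum of $N$ exceeds $k$ exactly when this path avoids $\{i+\beta j\le k\}$. Summing the path probabilities gives (3).

For each $b$, Pascal's recursion computes all the numbers $w_k(a,b)$ in $O(n^2)$ additions. This gives the stated running time.

When $\beta=1$, the sum $i+j$ is a walk with steps $\pm1$ from $b$ to $a$. If $a,b>k$, reflection shows that exactly $\binom{a+b}k$ of these walks touch level $k$. Otherwise an endpoint is already forbidden. ∎

### Proof of Theorem 6

Put $x_i=\sum_{r<i}P(E_r\setminus E_{r+1})\in[0,\tau]$, and retain only the indices with $P(E_i)\ge p$. For a uniform variable $\xi$, let $E_i'=\{x_i<\xi\le x_i+p\}$.

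Let $J$ be a nonempty set of retained indices, with smallest element $i$ and largest element $i'$. Then
$$P\Big(\bigcap_{r\in J}E_r\Big)\ge P\Big(\bigcap_{r=i}^{i'}E_r\Big)\ge\big(p-(x_{i'}-x_i)\big)_+=P\Big(\bigcap_{r\in J}E_r'\Big).$$

Replace the $n$ vectors of error indicators, one at a time, by independent copies of $(1_{E_i'})_i$. Condition on all vectors except the one being replaced. The event that every retained count exceeds $k$ is then either impossible, or says exactly that this vector equals 1 on some set $J$. By the displayed inequality, the replacement cannot increase its probability. Taking complements after $n$ replacements proves the bound.

For sharpness, take the events $E_i'$ themselves as error events, and let the points $x_i$ form increasingly fine grids of $[0,\tau]$. Their minimum count converges almost surely to the minimum over all windows. ∎
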